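\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,algorithmic,algorithm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbf{R}}
\newcommand{\symm}{\mathbf{S}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\idm}{\mathbf{I}}
\newcommand{\Tr}{\mathop{\mathbf{Tr}}}
\newcommand{\diag}{\mathop{\mathbf{diag}}}
\newcommand{\Card}{\mathop{\mathbf{Card}}}
\newcommand{\lmax}{\lambda_{\mathrm{max}}}

\title{Leave-One-Out Bounds for Sparse Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the approximation bound of Bach, Ahipa{\c s}ao{\u g}lu and d'Aspremont for sparse eigenvalue relaxations. We set each coefficient of an optimal vector to zero in turn and add up the resulting inequalities. This yields the ratio $(k-1)/(p-1)$ in every dimension $p$ and for every cardinality $2\leq k\leq p$, assuming only that the diagonal of the matrix is nonnegative. The same computation shows that a deterministic method reaches this ratio in $O(p^2)$ operations, given a leading eigenvector.
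\end{abstract}

\section{Introduction}
Sparse eigenvalues measure how large a quadratic form can be on unit vectors with few nonzero coefficients. They appear in sparse principal component analysis and in subset selection, where they certify lower bounds on the error of sparse least squares. They are hard to compute, so one bounds them using convex relaxations and asks how much is lost.

For a matrix $A\in\symm_p$ and an integer $k$ with $2\leq k\leq p$, the sparse maximum eigenvalue is
\begin{equation}\label{eq:sparse-eig}
\begin{array}{rll}
\lmax^k(A)=&\mbox{maximize} & x^TAx\\
&\mbox{subject to} & \|x\|_2=1,\ \Card(x)\leq k,
\end{array}
\end{equation}
in the variable $x\in\reals^p$. Let $SDP_k(A)$ be the value of its semidefinite relaxation, recalled in~\eqref{eq:relax} below. The main approximation result of \citet[Prop.~3]{Bach10} states that if all coefficients of $A$ are nonnegative, $k\geq p^{1/3}$ and $p$ is sufficiently large, then
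\begin{equation}\label{eq:target}
\frac{k}{p}\,\mu(k,p)\,\lmax(A)\leq\lmax^k(A)\leq SDP_k(A)\leq\lmax(A),
\end{equation}
where
\[
\mu(k,p)=\left(1-\frac{2}{k^{1/3}}\right)\left(1-\frac{p^2}{k^2}e^{-p^{1/9}/3}\right).
\]
Their argument follows \citet{Feig97}. It samples a random support, bounds the lower tail of the objective, controls the cardinality with Chernoff's inequality, balances these two probabilities and finally prunes the excess variables.

Closely related inequalities have been proved in other settings. The nearest to our argument is that of \citet[Th.~1]{Koir12}, who show that the restricted isometry constants of a matrix with unit columns satisfy $\delta_k\leq\delta_m(k-1)/(m-1)$ for $m\leq k$. They double count over all subsets of size $m$ of a support, and their proof, which concerns forms with zero diagonal, can be adapted to give~\eqref{eq:target}. \citet[\S5]{Blek20a} use the same average over principal submatrices to bound distances to the semidefinite cone. \citet[Cor.~1]{Blek20b} use the convexity of hyperbolicity cones to obtain an eigenvalue bound which, applied to $\lmax^k(A)\idm-A$, implies~\eqref{eq:target}. It even gives Proposition~\ref{prop:general} below with the mean diagonal coefficient in place of the smallest. Deleting one variable at a time is also a familiar idea: \citet{Mogh06} use it for positive semidefinite matrices, and \citet[proof of Lem.~4]{Niki08} obtains our one-step inequality for adjacency matrices from the eigenvalue equation at the smallest coefficient of a Perron vector.

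We therefore claim neither the ratio $(k-1)/(p-1)$ nor the counting idea as new. Our contribution is to show that the smallest case of the count, where a single coefficient is left out, proves~\eqref{eq:target} in full. This removes every step of the probabilistic argument, and needs no hyperbolic polynomials and no eigenvalue equation. The saving over an adaptation of \citet{Koir12} is more modest: a sum over $\binom{p}{k}$ supports with binomial multiplicities becomes a recursion on sums of at most $p$ terms. These terms can all be inspected, so the proof is also an efficient rounding algorithm.

Section~\ref{s:relax} recalls the relaxation and checks the two upper bounds in~\eqref{eq:target}. Section~\ref{s:tight} proves the lower bound, then extends it to arbitrary symmetric matrices. Section~\ref{s:sols}, which is not needed for these proofs, describes the rounding algorithm.

\subsection*{Notations}
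The set of real symmetric matrices of dimension $p$ is $\symm_p$. For $A\in\symm_p$, $\lmax(A)$ is the largest eigenvalue, $\diag(A)$ is the diagonal and $\|A\|_1=\sum_{ij}|A_{ij}|$. For $x\in\reals^p$, $\Card(x)$ counts the nonzero coefficients of $x$, and $x^{(i)}$ is the vector $x$ with its $i$th coefficient replaced by zero.

\section{Relaxation \& Upper Bounds}\label{s:relax}
The relaxation of~\eqref{eq:sparse-eig} introduced by \citet{dasp07} reads
\begin{equation}\label{eq:relax}
\begin{array}{rll}
SDP_k(A)=&\mbox{maximize} & \Tr AZ\\
&\mbox{subject to} & \|Z\|_1\leq k,\ \Tr Z=1,\ Z\succeq 0,
\end{array}
\end{equation}
in the variable $Z\in\symm_p$. If $x$ is feasible in~\eqref{eq:sparse-eig}, then $\|xx^T\|_1=\|x\|_1^2\leq k$ by Cauchy--Schwarz, so $xx^T$ is feasible in~\eqref{eq:relax} with the same objective value. Moreover, $\Tr AZ\leq\lmax(A)\Tr Z$ whenever $Z\succeq0$. Every $A\in\symm_p$ thus satisfies the standard bounds
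\begin{equation}\label{eq:upper}
\lmax^k(A)\leq SDP_k(A)\leq\lmax(A).
\end{equation}

\section{Tightness}\label{s:tight}
Removing a vertex from a graph leaves its edge density unchanged on average, as in the classical argument of \citet{Kato64}. We apply this reasoning to the numerator and the denominator of a Rayleigh quotient.

\begin{proposition}\label{prop:main}
Let $A\in\symm_p$ with $\diag(A)\geq0$, and let $2\leq k\leq p$. Then
\begin{equation}\label{eq:main}
\frac{k-1}{p-1}\,\lmax(A)\leq\lmax^k(A)\leq SDP_k(A)\leq\lmax(A).
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:upper}, only the first inequality remains. For $k\leq m<p$, let $x$ be a unit vector attaining $\lmax^{m+1}(A)$, and let $I$ be a set of $m+1$ indices containing its support. The vectors $x^{(i)}$, $i\in I$, have cardinality at most $m$. For distinct $j,l\in I$, the product $x_jx_l$ survives in $m-1$ of them and the square $x_j^2$ survives in $m$, so
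\begin{equation}\label{eq:count}
(m-1)\,x^TAx+\sum_{j\in I}A_{jj}x_j^2
=\sum_{i\in I}x^{(i)T}Ax^{(i)}
\leq\lmax^m(A)\sum_{i\in I}\|x^{(i)}\|_2^2
=m\,\lmax^m(A).
\end{equation}
Since $A_{jj}\geq0$, this gives $\lmax^{m+1}(A)/m\leq\lmax^m(A)/(m-1)$. We conclude by chaining these inequalities for $m=k,\ldots,p-1$, because $\lmax^p(A)=\lmax(A)$.
\end{proof}

To recover~\eqref{eq:target}, note that both factors in $\mu(k,p)$ lie in $[0,1]$ when $k\geq p^{1/3}$ and $p$ is large, hence
\begin{equation}\label{eq:compare}
0\leq\frac{k}{p}\,\mu(k,p)\leq\frac{k-2k^{2/3}}{p}\leq\frac{k-1}{p-1}.
\end{equation}
As $\lmax(A)\geq A_{11}\geq0$, the bound~\eqref{eq:main} implies~\eqref{eq:target}. The statement in \citet{Bach10} writes the norm constraint as $\|x\|_2\leq1$, which gives the same optimal value since $\lmax^k(A)\geq A_{11}\geq0$.

The constant in~\eqref{eq:main} cannot be increased for any $k$ and $p$, even for nonnegative matrices: $A=\ones\ones^T-\idm$ has $\lmax^k(A)=k-1$ and $\lmax(A)=p-1$. Matrices with arbitrary signs only require a shift of the diagonal.

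\begin{proposition}\label{prop:general}
Let $A\in\symm_p$, $d=\min_iA_{ii}$ and $2\leq k\leq p$. For any $c$ with $0\leq c\leq(k-1)/(p-1)$,
\[
(1-c)\,d+c\,\lmax(A)\leq\lmax^k(A)\leq SDP_k(A)\leq\lmax(A).
\]
\end{proposition}
\begin{proof}
The matrix $A-d\idm$ has a nonnegative diagonal, so $\lmax(A)-d\geq0$ and Proposition~\ref{prop:main} gives $\lmax^k(A)-d\geq c\,(\lmax(A)-d)$. The upper bounds are those in~\eqref{eq:upper}.
\end{proof}

When $k\geq p^{1/3}$ and $p$ is large, \eqref{eq:compare} allows us to take $c=k\mu(k,p)/p$. Since
\[
(1-c)\,d\geq\min\{0,d\}\geq k\min\Big\{0,\min_{i,j}A_{ij}\Big\},
\]
the bound~\eqref{eq:target} holds for every symmetric $A$ once this last term is added to its left-hand side. This is the extension stated in \citet[Prop.~4]{Bach10}.

\section{Approximate Solutions}\label{s:sols}
We now use the proof of Proposition~\ref{prop:main} to construct a vector meeting the lower bound in~\eqref{eq:main}, then compare this method with randomized rounding.

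\subsection{Greedy deletion}
Let $R(x)=x^TAx/\|x\|_2^2$ for $x\neq0$. Algorithm~\ref{alg:delete} repeatedly keeps the best of the vectors appearing in~\eqref{eq:count}. Unlike the backward elimination of \citet{Mogh06}, it solves no further eigenvalue problems along the way.

\begin{algorithm}[ht]
\caption{Greedy Deletion.}\label{alg:delete}
\begin{algorithmic}[1]
\REQUIRE $A\in\symm_p$, a leading eigenvector $x$ of $A$, target cardinality $k$.
\WHILE{$\Card(x)>k$}
\STATE Choose $i$ in the support of $x$ maximizing $R(x^{(i)})$.
\STATE Replace $x$ by $x^{(i)}$.
\ENDWHILE
\ENSURE The point $z=x/\|x\|_2$, feasible in~\eqref{eq:sparse-eig}.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:algo}
Let $A\in\symm_p$ with $\diag(A)\geq0$, and let $2\leq k\leq p$. Algorithm~\ref{alg:delete} uses $O(p^2)$ operations and its output satisfies $z^TAz\geq\frac{k-1}{p-1}\lmax(A)$.
\end{proposition}
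\begin{proof}
If no deletion occurs, then $z^TAz=\lmax(A)\geq0$. Otherwise, consider a step where the support $I$ of $x$ has size $m+1>k$, and let $r=\max_{i\in I}R(x^{(i)})$. The computation~\eqref{eq:count} holds for $x/\|x\|_2$ with $r$ in place of $\lmax^m(A)$, so $(m-1)R(x)\leq mr$. The quantity $R(x)/(\Card(x)-1)$ therefore never decreases. It is initially at least $\lmax(A)/(p-1)$ and finally equal to $z^TAz/(k-1)$.

For the cost, we compute $Ax$ once and update it by subtracting a multiple of one column of $A$ after each deletion. Since
\[
R(x^{(i)})=\frac{x^TAx-2x_i(Ax)_i+A_{ii}x_i^2}{\|x\|_2^2-x_i^2},
\]
each of the at most $p-k$ steps takes $O(p)$ operations.
\end{proof}

\subsection{Randomization}
Algorithm~\ref{alg:delete} preserves the relative sizes of the surviving coefficients. The procedure analyzed by \citet{Bach10} instead sets $z_i=1/\sqrt{k}$ with probability $k|x_i|/\|x\|_1$ and $z_i=0$ otherwise, which implicitly requires these numbers to be at most one.

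This requirement matters. Let $p$ be even, $k=p/2$, and let $A$ be the adjacency matrix of a star, so $\lmax(A)=\sqrt{p-1}$. The center is assigned the value $k/(1+\sqrt{p-1})$, which exceeds one for large $p$. In fact, every $z\in\{0,1/\sqrt{k}\}^p$ satisfies $z^TAz\leq2(p-1)/k<4$, while the left-hand side of~\eqref{eq:target} grows like $\sqrt{p}/2$. Vectors of this form thus cannot certify~\eqref{eq:target} for all nonnegative matrices. Propositions~\ref{prop:main} and~\ref{prop:algo} need no condition on the leading eigenvector.

\end{document}
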